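# The price of tight sampling and discarding bounds for convex scenario programs

Claude

*Autonomous unpublished manuscript*

## Abstract

When $r$ of $m$ scenarios are discarded from a convex scenario program in $d$ variables, a compression set of cardinality $s=r+d$ can be used to certify the decision without any combinatorial factor. The certified violation level is then about $s/m$. We determine how good the cost of such a decision can be. Say that it has efficiency $\theta$ if its cost is at most the optimal value of the chance-constrained problem at level $\theta s/m$. We prove that, as $d$ and $s/d$ grow, the best efficiency that can be guaranteed for all sample sizes is
$$1-(d/s)^{(1+o(1))/d}.$$
It is attained by an explicit removal scheme that keeps the factor-free bound, places no divisibility condition on $r$, and solves at most $s/d$ convex programs. The matching impossibility result holds for every decision rule with a stable compression set, whatever its computational cost, once $m$ exceeds a constant multiple of $s^2$. In particular, efficiency one half takes $2^{(1+o(1))d}$ discarded scenarios under a compression certificate, whereas a multiple of $d$ suffices for optimal removal under the classical bound with the combinatorial factor.

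## 1. Introduction

A decision computed from data is judged by its reliability and by its cost. The scenario approach (Calafiore and Campi (2005); Campi and Garatti (2008)) gives distribution-free guarantees on the former for convex programs with sampled constraints. To improve the latter, one discards some of the samples. Campi and Garatti (2011) and Calafiore (2010) bound the resulting probability of constraint violation by a binomial tail multiplied by $\binom{r+d-1}{r}$, where $r$ is the number of discarded scenarios and $d$ the number of variables.

Romao et al. (2023) eliminated this factor for a cascade that removes a whole support set at each stage, and showed that their bound can hold with equality. Romao et al. (2021) studied the same cascade when $r$ is not a multiple of $d$. Both analyses rest on a compression set, of cardinality $r+d$ in the tight cases. Related compression properties underlie the wait-and-judge and relaxation theories (Campi and Garatti (2018); Garatti and Campi (2022)), preferent compression and Pick-to-Learn (Campi and Garatti (2023); Paccagnan et al. (2023)), and the recent sharp risk bounds of Calafiore (2026a,b) and Paccagnan and Tirlea (2026).

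These results describe the risk that can be certified from a compression set of a given cardinality. They do not say what cost can be reached with it, although cost is the reason for discarding. The closest work that we know concerns exactly optimal removal. Its combinatorial dimension is studied by Gärtner (2015) and Calafiore (2026b), and is related to Helly's theorem with tolerance (Montejano and Oliveros (2011)). This leaves open whether another rule could be nearly optimal with a compression set barely larger than the number of scenarios it violates.

This paper answers that question by determining the trade-off. Let $s=r+d$. We construct a removal scheme that satisfies the factor-free bound and, with high probability, is as cheap as the chance-constrained optimum at level $\theta s/m$, with $\theta=1-(d/s)^{(1-o(1))/d}$. The support-removal cascade cannot guarantee $\theta=2/d$ for large $r$. Our main result is that no decision rule with a stable compression set of cardinality $s$ can guarantee $\theta=1-(d/s)^{(1+\eta)/d}$ for any fixed $\eta>0$. Hence certificates based on compression, although tight as statements about risk, suffer from a curse of dimensionality in cost.

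Section 2 introduces the setting. Section 3 presents the removal scheme and the impossibility theorem, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Problem statement

Let $(\Delta,\mathcal F,\mathbb P)$ be a probability space and $\mathcal X\subset\mathbb R^d$ a closed convex set. Let $g:\mathbb R^d\times\Delta\to\mathbb R$ be convex in its first argument. The probability of constraint violation and the optimal value of the chance-constrained problem are
$$V(x)=\mathbb P\{\delta:g(x,\delta)>0\},\qquad J(\epsilon)=\inf\{c^\top x:\ x\in\mathcal X,\ V(x)\le\epsilon\}.\tag{1}$$

To order the scenarios, we attach to each an independent label, uniform on $[0,1]$. The word "first" always refers to the smallest labels. We also write $\mathbb P$ for the law of a labelled scenario, and $S$ denotes a set of $m$ i.i.d. labelled scenarios. As is customary, all maps are assumed measurable.

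For a finite set $T$ of scenarios, let
$$z^\star(T)=\operatorname*{argmin}_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad g(x,\delta)\le0,\ \ \delta\in T.\tag{2}$$
A removal scheme selects $R(S)\subset S$ with $|R(S)|=r$ and returns $x^\star(S)=z^\star(S\setminus R(S))$. Throughout, $s=r+d<m$.

**Definition 1 (Support set)** *The support set of $T$ is $\operatorname{supp}(T)=\{\delta\in T: z^\star(T\setminus\{\delta\})\ne z^\star(T)\}$.*

**Assumption 1** *For every finite $T$, including the empty set, (2) has a unique solution and a feasible set with non-empty interior. For i.i.d. samples $T$ of any size, $z^\star(\operatorname{supp}(T))=z^\star(T)$ with probability one.*

The last condition is the usual non-degeneracy. We do not require the program to be fully-supported. The following facts will be used.

**Theorem 2 (Calafiore and Campi (2005); Campi and Garatti (2008))** *Under the first sentence of Assumption 1, $|\operatorname{supp}(T)|\le d$. Moreover, for any distribution and a sample $T$ of $n$ i.i.d. scenarios,*
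$$\mathbb P^n\{V(z^\star(T))>\epsilon\}\le\Pr\{\operatorname{Bin}(n,\epsilon)\le d-1\}.\tag{3}$$

The factor-free bound that Romao et al. (2023) prove for their cascade, when $d$ divides $r$, is
$$\mathbb P^m\{V(x^\star(S))>\epsilon\}\le\sum_{i=0}^{r+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.\tag{4}$$
At a fixed confidence and for large $s$, it certifies the level $\epsilon=(1+o(1))s/m$.

We compare removal schemes with a much wider class of procedures. A *decision rule* is any map $x(\cdot)$ from finite sets of labelled scenarios to $\mathcal X$. It may depend on $\mathcal X,c,g,m$ and $s$, but not on $\mathbb P$.

**Definition 3 (Stable compression set)** *A set $C\subset S$ is a stable compression set for a decision rule if $x(S)$ satisfies every scenario in $S\setminus C$, and $x(T)=x(S)$ whenever $C\subset T\subset S$. The least cardinality of such a set is denoted by $\zeta(S)$.*

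This is the stability property of Bousquet et al. (2020), with the violated scenarios counted as part of the compression. Since $C=S$ qualifies, $\zeta(S)$ is defined for every rule, and no uniqueness is required. Examples are the union of the support sets in the cascade, the support subsamples of the wait-and-judge and relaxation theories, and any preferent compression that determines the decision, augmented by the violated scenarios.

A certificate derived from a compression set of cardinality $s$ allows a violation level of about $s/m$, so the ideal cost is about $J(s/m)$.

**Definition 4 (Efficiency)** *For $\theta\in(0,1)$, a decision rule has efficiency $\theta$ on the event*
$$E_\theta=\{S:\ \zeta(S)\le s\ \text{ and }\ c^\top x(S)\le J(\theta s/m)\}.\tag{5}$$

## 3. Main results

We begin with an example showing that (4) can hold while most of the discarded scenarios are wasted. Minimise $x_1+\dots+x_d$ over $x\ge0$, where the scenario $(i,\xi)$ imposes $x_i\ge\xi$. Let $i$ be uniform on $\{1,\dots,d\}$. Let $\xi$ have a density and lie in $(0,1)$, except on an event of probability $2s/(dm)$ on which $i=1$ and $\xi>d$. The point $(1,\dots,1)$ shows that $J(2s/(dm))\le d$.

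For large $m$, each stage of the cascade removes one scenario of each index, so it removes at most $s/d$ exceptional scenarios in total. More than $s/d$ of them are drawn with probability at least $1-e^{-s/(4d)}$, and the cost then exceeds $d$. Thus the cascade misses efficiency $2/d$ when $s/d$ is large.

To do better, a scheme has to find out which scenarios are worth removing. The difficulty is that every scenario that influences this choice becomes part of the compression set.

### 3.1. An efficient scheme for an arbitrary number of removed scenarios

Fix $\theta,\beta\in(0,1)$ and $\alpha\in(0,1/8]$ such that $q=\theta/(1-4\alpha)<1$. Set
$$N=\left\lceil e^2(1+q\sqrt d)(1-q)^{-d}\ln\frac4\beta\right\rceil,\qquad t=\left\lceil\frac3{\alpha^2}\ln\frac{4N}\beta\right\rceil,\tag{6}$$
and suppose that
$$N(d+t)+d\le\alpha s.\tag{7}$$
Choose disjoint intervals of labels $I_0,I_1,\dots,I_N$, where $I_0$ has length $t/((1-3\alpha)s)$ and each of the others has length $d/((1-4\alpha)s)$. By (7), their total length is at most $\alpha/(1-4\alpha)\le1/4$. The scheme has four stages.

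1. For $j=1,\dots,N$, solve (2) on the scenarios with labels in $I_j$. Call the solution $x_j$ and discard its support set.
2. For $j=1,\dots,N$, discard the first $t$ remaining scenarios that have labels in $I_0$ and are violated by $x_j$, or all of them if there are fewer. Accept $x_j$ if it violates fewer than $t$ of the discarded scenarios with labels in $I_0$.
3. If any candidate is accepted, let $\hat x$ be the cheapest accepted one, with ties broken by index. Discard the remaining scenarios violated by $\hat x$ in the order of their labels, stopping if the total number of discarded scenarios reaches $r$.
4. Discard the first remaining scenarios until exactly $r$ have been discarded. Solve (2) on the rest to obtain $x^\star(S)$.

The first two stages discard at most $\alpha s-d\le r$ scenarios, and $N+1\le s/d$ programs are solved in all. A candidate is accepted exactly when it violates fewer than $t$ of *all* the scenarios with labels in $I_0$.

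Solving small random subproblems and testing their solutions is an established idea (Berman and Karpinski (2002); Calafiore (2017); Cannon (2017)). Here it is arranged so that every choice depends only on scenarios already discarded, as in the sequential blocks of Fraser (1951). This preserves (4).

**Proposition 1** *Under Assumption 1 and (7), the scheme has $\zeta(S)\le s$ with probability one, and it satisfies (4) for every $\epsilon\in(0,1)$.*

**Proof** We work on the probability-one event that the labels are distinct and every subset of the sample is non-degenerate. Extend the scheme by two steps: pick the support set of the final program, and then pick the first remaining scenarios until $s$ have been discarded or picked. Denote the set of these $s$ scenarios by $\kappa(S)$. With the parameters held fixed, this defines $\kappa$ on samples of every size $n\ge s$.

Each step takes a subset $\sigma(U)$ of the set $U$ of remaining scenarios, and the map $\sigma$ is determined by the sets taken earlier. We claim that there are sets $A(D)$, depending only on $\sigma$ and $D$, such that for $D\subset U$,
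$$\sigma(U)=D\iff\sigma(D)=D\ \text{ and }\ U\setminus D\subset A(D).\tag{8}$$

Suppose that $\sigma$ takes the first $k$ scenarios belonging to a set $F$, or all of them if there are fewer. If $|D|<k$, let $A(D)=F^c$. Otherwise, add to $F^c$ all scenarios whose label exceeds every label in $D$. Then (8) is immediate.

Suppose instead that $\sigma$ takes the support set of the scenarios with labels in an interval $I$. Let $A(D)$ consist of the scenarios that have labels outside $I$ or are satisfied by $z^\star(D)$. To check (8), we may assume that all labels of $U$ are in $I$. By uniqueness, if two nested sets have the same solution, then so does every set between them.

- If $D=\operatorname{supp}(U)$, then $z^\star(D)=z^\star(U)$, so $U\setminus D\subset A(D)$. Every $\delta\in D$ is of support for $D$, since $z^\star(D\setminus\{\delta\})=z^\star(U)$ would imply $z^\star(U\setminus\{\delta\})=z^\star(U)$.
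- Conversely, the right-hand side of (8) gives $z^\star(D)=z^\star(U)$, and hence $\operatorname{supp}(U)\subset D$. By non-degeneracy, an element of $D\setminus\operatorname{supp}(U)$ could be removed from $D$ without changing the solution. This would contradict $\operatorname{supp}(D)=D$.

Induction over the steps, using (8), shows that the same sets are taken on $T$ as on $S$ whenever $\kappa(S)\subset T\subset S$. In particular, the final support set is the same, and so $\kappa(S)$ is a stable compression set.

For $C$ with $\kappa(C)=C$, let $\mathcal A(C)$ be the intersection of the sets $A(D)$ that arise when the steps are run on $C$. The same induction gives, for $C\subset S$ with $|C|=s$,
$$\kappa(S)=C\iff\kappa(C)=C\ \text{ and }\ S\setminus C\subset\mathcal A(C).\tag{9}$$

We finish with the moment argument of Campi and Garatti (2008) and Margellos et al. (2015). Let $\Phi$ be the law of $\mathbb P(\mathcal A(C))$ for an i.i.d. sample $C$ of size $s$. Summing the probabilities of (9) over the subsets of a sample of size $n$ gives
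$$\binom ns\int_0^1\tau^{n-s}\,d\Phi(\tau)=1,\qquad n\ge s.$$
These moments determine $d\Phi=s(1-\tau)^{s-1}d\tau$. The decision $x^\star(S)$ satisfies every element of $\mathcal A(\kappa(S))$. Therefore
$$\mathbb P^m\{V(x^\star(S))>\epsilon\}\le\binom ms\int_0^{1-\epsilon}\tau^{m-s}s(1-\tau)^{s-1}d\tau,$$
which is the right-hand side of (4). ■

Padding alone would give (4) for any $r$. The purpose of the construction is the following cost guarantee.

**Proposition 2** *Under Assumption 1 and (7), $\ \mathbb P^m\{c^\top x^\star(S)\le J(\theta s/m)\}\ge1-\beta$.*

**Proof** See Appendix A. ■

**Theorem 5** *For all $\eta,\beta\in(0,1)$ there is a constant $K$ with the following property. Let $d\ge K$, $s=r+d\ge Kd$, $m>s$ and*
$$\theta=1-(d/s)^{(1-\eta)/d}.$$
*Then (7) holds with $\alpha=\eta(1-\theta)/32$. Consequently, on every problem satisfying Assumption 1, the scheme obeys (4) and has $\mathbb P^m(E_\theta)\ge1-\beta$.*

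**Proof** Put $\rho=s/d$, and let $\lesssim$ and $\gtrsim$ hide positive factors depending only on $\eta$ and $\beta$. Since $q\le\theta(1+8\alpha)$, Bernoulli's inequality gives
$$1-q\ge(1-\theta)(1-\eta\theta/4)\ge(1-\theta)^{1+\eta/4}.$$
Also $1+q\sqrt d\le(1-q)^{-\sqrt d}$. For $d\ge16/\eta^2$ we obtain
$$N\lesssim\rho^{(1-\eta)(1+\eta/4)^2}\le\rho^{1-\eta/2},\qquad t\lesssim\rho^{2/d}\ln\rho.$$
The left-hand side of (7) is thus $\lesssim d\rho^{1-\eta/2+2/d}\ln\rho$, while $\alpha s\gtrsim d\rho^{1-1/d}$. Hence (7) holds when $d$ and $\rho$ are large enough, and Propositions 1 and 2 apply. ■

### 3.2. Optimality among all decision rules with a stable compression set

The next theorem shows that the exponent in Theorem 5 cannot be improved. It already holds for min-max scenario programs, in which $x=(v,y)\in\mathbb R^{d-1}\times\mathbb R$, the cost is $y$, and $g(x,\delta)=f(v,\delta)-y$.

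**Theorem 6** *For all $\eta,\beta\in(0,1)$ there is a constant $K$ with the following property. Let $d\ge K$, $s\ge Kd$, $m\ge Ks^2$ and*
$$\theta=1-(d/s)^{(1+\eta)/d}.$$
*There exist a min-max scenario program in $d$ variables and finitely many distributions, each satisfying Assumption 1, such that every decision rule has $\mathbb P^m(E_\theta)\le\beta$ under at least one of these distributions.*

**Proof** See Appendix B. ■

The rule is not assumed to satisfy $\zeta(S)\le s$ on every sample, so the theorem covers a posteriori certificates as well. The proof bounds the average of $\mathbb P^m(E_\theta)$ over the distributions. By conditioning, it therefore also covers rules that use an independent random seed.

Together, Theorems 5 and 6 give the formula in the abstract. For $s=d^b$ with $b>1$ fixed, the best efficiency is $(b-1+o(1))(\ln d)/d$. It reaches one half at $s=2^{(1+o(1))d}$.

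**Remark 7** *Optimal removal behaves differently. When $s/d\to\infty$, we have $\ln\binom{r+d-1}{r}\le d\ln(es/d)=o(s)$. The bound of Campi and Garatti (2011), under its hypotheses, therefore also certifies the level $(1+o(1))s/m$. A fixed point with $V(x)\le(1-\eta)s/m$ violates at most $r$ scenarios with probability tending to one, so optimal removal reaches the cost $J((1-\eta)s/m)$. By Theorem 6, when $s$ is subexponential in $d$, no rule with a compression set of cardinality $s$ can guarantee a comparable cost.*

#### PROGRAMS OF FIXED DIMENSION

For fixed $d$, the efficiency of our scheme tends to one as $r$ grows. The convergence is necessarily slow.

**Theorem 8** *Fix $d\ge4$ and $\beta\in(0,1)$. There is a constant $K$ such that the following hold for all sufficiently large $s$.*

*a) For $\theta=1-K\big((\ln s)/s\big)^{1/(d+3)}$, $\alpha=(1-\theta)/16$ and every $m>s$, the scheme obeys (4) and has $\mathbb P^m(E_\theta)\ge1-\beta$ under Assumption 1.*

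*b) For $\theta=1-K^{-1}s^{-1/(d-1)}$ and every $m\ge Ks^2$, the conclusion of Theorem 6 holds.*

**Proof** See Appendix C. ■

## 4. Conclusion

We have determined how much performance can be obtained from a stable compression set of cardinality $s$ in a convex scenario program. The best guaranteed efficiency is $1-(d/s)^{(1+o(1))/d}$. A removal scheme with the factor-free bound attains it by solving at most $s/d$ convex programs, and no amount of computation improves the exponent.

The impossibility result is a worst-case statement about compression. It does not exclude proving (4) by other means for a rule that has no small compression set. It also requires $m\ge Ks^2$, which corresponds to small violation levels, and we have not determined the trade-off for smaller $m$. In fixed dimension, the gap between $d-1$ and $d+3$ in Theorem 8 remains open.

## Appendix A. Proof of Proposition 2

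There is nothing to prove if $J(\theta s/m)=+\infty$. Otherwise, fix $x^\circ\in\mathcal X$ with $\epsilon^\circ=V(x^\circ)\le\theta s/m$. It suffices to show that $c^\top x^\star(S)\le c^\top x^\circ$ with probability at least $1-\beta$, and then to let $x^\circ$ run through a minimising sequence. Put
$$\epsilon_1=(1-4\alpha)s/m,\qquad\epsilon_2=(1-2\alpha)s/m,$$
so that $\epsilon^\circ\le q\epsilon_1$.

#### FIRST STEP: PASSING TO A POISSON SAMPLE

The first two stages depend only on the scenarios with labels in $I_0\cup\dots\cup I_N$. Their number is $\operatorname{Bin}(m,\ell)$ with $\ell\le1/4$, and they are i.i.d. given their number. Let $h(\tau)=\ln\frac{1-\tau/m}{1-\ell}$. For $k\le m$,
$$\ln\frac{\Pr\{\operatorname{Bin}(m,\ell)=k\}}{\Pr\{\operatorname{Poi}(m\ell)=k\}}=\sum_{i=0}^{k-1}h(i)+m\ln(1-\ell)+m\ell.$$
The function $h$ decreases and vanishes at $m\ell$, so the sum is at most
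$$h(0)+\int_0^{m\ell}h(\tau)\,d\tau=-\ln(1-\ell)-m\ln(1-\ell)-m\ell.$$
The ratio is therefore at most $1/(1-\ell)\le4/3$. At the price of this factor in failure probabilities, we may assume that the number of these scenarios is Poisson. The $N+1$ intervals then carry independent Poisson samples.

#### SECOND STEP: FINDING AND RECOGNISING A GOOD CANDIDATE

Call $x_j$ *good* if $c^\top x_j\le c^\top x^\circ$ and $V(x_j)\le\epsilon_1$. The sample in $I_j$ has intensity $(d/\epsilon_1)\mathbb P$. With probability at least $e^{-qd}$, it contains no scenario violated by $x^\circ$, and then $c^\top x_j\le c^\top x^\circ$.

Given this event, the sample consists of $\operatorname{Poi}((1-\epsilon^\circ)d/\epsilon_1)$ i.i.d. draws from $\mathbb P(\,\cdot\mid g(x^\circ,\delta)\le0)$. Apply (3) to this distribution at the level $(1-q)\epsilon_1/(1-\epsilon^\circ)<1$, and average over the sample size. We find that
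$$V(x_j)\le\epsilon^\circ+(1-q)\epsilon_1\le\epsilon_1$$
with conditional probability at least $\Pr\{\operatorname{Poi}((1-q)d)\ge d\}$. Hence
$$\Pr\{x_j\text{ is good}\}\ge\sum_{k\ge d}(1-q)^k\frac{e^{-d}d^k}{k!}\ge\frac{(1-q)^d}{e^2(1+q\sqrt d)}.$$
The last inequality uses two estimates. For integers $0\le i\le\sqrt d$, Stirling's bound gives
$$\frac{e^{-d}d^{d+i}}{(d+i)!}\ge\frac{e^{-i(i+1)/(2d)}}{e\sqrt d}\ge\frac1{e^2\sqrt d}.$$
Also $\sum_{i=0}^{k-1}(1-q)^i\ge k/(1+kq)$, which we use with $k=\lfloor\sqrt d\rfloor+1$. By (6) and independence, the probability that no candidate is good is at most $\beta/4$.

Given the candidates, the number of scenarios in $I_0$ violated by $x_j$ is Poisson with mean $tmV(x_j)/((1-3\alpha)s)$. This mean is at most $(1-\alpha)t$ if $V(x_j)\le\epsilon_1$, and at least $(1+\alpha)t$ if $V(x_j)>\epsilon_2$. By Chernoff's bound, rejection in the first case and acceptance in the second each have probability at most $e^{-\alpha^2t/3}\le\beta/(4N)$.

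We now return to the original sample. Except with probability $\frac43\cdot\frac\beta2$, the point $\hat x$ exists and satisfies $c^\top\hat x\le c^\top x^\circ$ and $V(\hat x)\le\epsilon_2$.

#### THIRD STEP: COUNTING THE DISCARDED SCENARIOS

Condition on all labels and on the scenarios in $I_j$. The candidate $x_j$ violates none of the latter, and the other scenarios are i.i.d. If $V(x_j)\le\epsilon_2$, the number of scenarios that it violates is binomial with mean at most $(1-2\alpha)s$. This number exceeds $(1-\alpha)s$ with probability at most $e^{-\alpha^2s/2}\le\beta/(4N)$, because $s\ge t$.

After a union bound over $j$, the total failure probability is at most $2\beta/3+\beta/4<\beta$. Outside the failure events, discarding every scenario violated by $\hat x$ brings the total to at most $(\alpha s-d)+(1-\alpha)s=r$. Thus $\hat x$ is feasible for the final program, and $c^\top x^\star(S)\le c^\top\hat x\le c^\top x^\circ$. ■

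## Appendix B. Proof of Theorem 6

We construct many candidate decisions, each excluded by its own type of constraint. The unknown distribution omits one of these types. A stable compression set that leads to the correct candidate must, on average, contain evidence against about half of the others.

The pairwise comparison used below is a version of the non-clashing argument of learning theory (Kuzmin and Warmuth (2007)). It is applied to proper stable compression of a finite class in arXiv:2612.44200. Our task is to fit enough candidates into a convex program in $d$ variables, while making every compromise between them violate too many scenarios.

#### FIRST STEP: HIDING ONE DECISION AMONG MANY

For points $v_1,\dots,v_N$, write $Q=\operatorname{conv}\{v_1,\dots,v_N\}$ and $Q_j=\operatorname{conv}\{v_i:i\ne j\}$.

**Proposition 3** *Let $v_1,\dots,v_N\in\mathbb R^{d-1}$, with $N\ge2$, and let $m\ge6Ns$ and $w\ge0$. Let $\mu$ be a measure on finitely many closed half-spaces, each excluding some $v_j$, such that $\mu\{H:v_j\notin H\}\le\theta s$ for every $j$.*

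*Consider $m$ independent trials, each producing $H$ with probability $\mu(H)/m$ and no half-space with the remaining probability. Let $n(v)$ count the trials that produce a half-space excluding $v$. Suppose that, with probability at least $1-\beta_0$,*
$$n(v)>s\ \text{ for all }v\in\textstyle\bigcap_jQ_j,\qquad n(v)\ge s-w\ \text{ for all }v\in Q.\tag{10}$$
*Then there exist a min-max program in $d$ variables and distributions $\mathbb P_1,\dots,\mathbb P_N$, satisfying Assumption 1, such that every decision rule obeys*
$$\frac1N\sum_{j=1}^N\mathbb P_j^m(E_\theta)\le\frac{2w+1}N+\frac{4s^2}m+Ne^{-s/4}+\beta_0.\tag{11}$$
*In the $j$-th term, the function $J$ in (5) is computed under $\mathbb P_j$.*

**Proof** *(The program)* Rescale so that $\|v_j\|\le1$ for all $j$. A scenario is $\delta=(Y,\xi)$, where $\xi\in[0,1]$. Its *type* $Y$ is one of the half-spaces, one of the $N$ *blockers* $Q_j$, or the *blank* $\mathbb R^{d-1}$. Blockers with different indices count as different types.

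There are finitely many types and all are closed. By compactness, there is $\Lambda>0$ with the following property: if a point with $\|v\|^2\le2$ is within distance $2/\Lambda$ of every member of a family of types, then that family has a common point. Define
$$f(v,\delta)=\Lambda\operatorname{dist}(v,Y)+\|v\|^2-1-\xi,\qquad\mathcal X=\{(v,y):y\ge\|v\|^2-2\}.$$
The choice of $\Lambda$ gives the following fact.

$(\ast)$ If $(v,y)\in\mathcal X$ and $y\le0$, the types of the scenarios that it satisfies have a common point.

Every feasible set has non-empty interior, and strong convexity gives existence and uniqueness of solutions. In all our distributions, $\xi$ is uniform and independent of $Y$. To verify non-degeneracy, take a minimal $B\subset T$ with $z^\star(B)=z^\star(T)$. All its constraints are active. If some $\delta\in B$ were not in $\operatorname{supp}(T)$, we would have $g(z^\star(T\setminus\{\delta\}),\delta)=0$. This has probability zero because of $\xi$. Hence $B\subset\operatorname{supp}(T)$ almost surely, and Assumption 1 holds.

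*(The distributions)* Under $\mathbb P_0$, a half-space $H$ has probability $\mu(H)/m$, each blocker has probability $2s/m$, and the blank has the rest. The total mass of $\mu$ is at most $Ns$, so the blank has probability at least $1/2$.

Draw $S_0$ from $\mathbb P_0^m$. Obtain $S_j$ by changing every occurrence of the type $Q_j$ to the blank, keeping $\xi$ and the label. Then $S_j$ is an i.i.d. sample from a distribution $\mathbb P_j$. Under $\mathbb P_j$, the decision $(v_j,0)$ can only violate half-spaces that exclude $v_j$. Therefore $J(\theta s/m)\le0$.

*(The comparison)* Let $C_j$ be a smallest stable compression set of $S_j$, chosen as a function of $S_j$. Call $j$ *successful* if $|C_j|\le s$ and $x(S_j)$ has cost at most zero. This holds whenever $S_j\in E_\theta$.

Given $S_j$, each of its blanks is an altered scenario with probability at most $4s/m$. So the probability that $j$ is successful and $C_j$ contains an altered scenario is at most $4s^2/m$. Let $W$ be the set of successful $j$ for which $C_j$ contains no altered scenario.

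Except with probability $\beta_0+Ne^{-s/4}$, condition (10) holds for $S_0$ and every blocker occurs more than $s$ times in $S_0$. It remains to show that $|W|\le2w+1$ on this event.

Let $j\in W$. The set $S_j\setminus C_j$ contains a blocker, so by $(\ast)$ its types have a common point $v\in Q$. All sampled half-spaces that exclude $v$ belong to $C_j$, and by (10) there are at least $s-w$ of them. Thus $C_j$ contains at most $w$ blockers.

Now take distinct $i,j\in W$. Suppose that $C_j$ contains no scenario of type $Q_i$, and $C_i$ none of type $Q_j$. Let $T$ consist of the scenarios of $S_0$ of neither type. Then $C_j\subset T\subset S_j$ and $C_i\subset T\subset S_i$, whence
$$x(S_j)=x(T)=x(S_i).$$
This decision satisfies $S_j\setminus C_j$. It also satisfies the scenarios of type $Q_j$, since they lie in $S_i\setminus C_i$. It therefore satisfies all of $S_0\setminus C_j$, in which every blocker occurs. By $(\ast)$, some $v\in\bigcap_lQ_l$ has $n(v)\le|C_j|\le s$, contradicting (10).

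So for each pair in $W$, one compression set contains a blocker with the other index. This gives $\binom{|W|}2\le w|W|$, that is, $|W|\le2w+1$. Taking expectations proves (11). ■

#### SECOND STEP: MANY VIOLATION PATTERNS WITH LARGE UNIONS

For $a\in[0,\infty)^p$, write $|a|$ for the sum of its entries. Maxima and inequalities between vectors are taken entrywise. The next proposition is the source of the sharp exponent.

**Proposition 4** *Let $p,t\ge1$ and $N\ge t$ be integers, and let $q\in(0,1)$ and $\gamma\in(0,1]$. Suppose that $pq\ge16$ and*
$$N<\frac{\gamma t}{6e}\left(\frac\gamma2\right)^{p/t}(1-q)^{-p}.\tag{12}$$
*Then there are $a_1,\dots,a_N\in[0,\infty)^p$ such that $|a_j|\le(1+\gamma)^2q$ for every $j$, and $|\max_{j\in I}a_j|\ge1$ for every set $I$ of $t$ indices.*

**Proof** Let $X$ be zero with probability $1-q$, and exponential with mean one otherwise. Direct integration gives
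$$\mathbb E\big[e^{X/(1-q)}\mathbf 1\{X\le\tau\}\big]=(1-q)e^{q\tau/(1-q)},\qquad\tau\ge0.\tag{13}$$
Let $a$ have $p$ independent entries distributed as $X$. Then $|a|$ has mean $pq$ and variance at most $2pq$, so it lies in $[pq/2,3pq/2]$ with probability at least $1/2$. This interval is covered by at most $3/\gamma$ intervals of the form $[A,(1+\gamma)A]$ with $A>0$. Fix $A$ for which
$$\Pr\{A\le|a|\le(1+\gamma)A\}\ge\gamma/6.\tag{14}$$

Put $B=A/((1+\gamma)q)$ and $\lambda=(1+\gamma)tq/(1-q)$, so that $\lambda B=tA/(1-q)$. Let $a_1,\dots,a_t$ be independent copies of $a$. Let $b\in\mathbb R^p$ be independent of them, with independent exponential entries of rate $\lambda$. Note that $\Pr\{b\ge u\}=e^{-\lambda|u|}$ for every fixed $u\ge0$. Markov's inequality and (13) give
$$
\begin{aligned}
\Pr\Big\{\min_j|a_j|\ge A,\ |\max_ja_j|\le B\Big\}
&\le\mathbb E\exp\Big(\frac{\sum_j|a_j|}{1-q}-\lambda|\max_ja_j|\Big)\\
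&=\mathbb E\prod_{j=1}^te^{|a_j|/(1-q)}\mathbf 1\{a_j\le b\}\\
&=(1-q)^{pt}\,\mathbb E\,e^{tq|b|/(1-q)}\\
&=(1-q)^{pt}(1+1/\gamma)^p.
\end{aligned}
$$

Now draw $N$ independent copies of $a$, each conditioned on the event in (14). The expected number of sets $I$ of $t$ indices with $|\max_{j\in I}a_j|\le B$ is at most
$$(eN/t)^t(6/\gamma)^t(1-q)^{pt}(2/\gamma)^p,$$
which is less than one by (12). Choose a realisation with no such set and divide all vectors by $B$. ■

#### THIRD STEP: REALISING THE PATTERNS BY HALF-SPACES

We combine the neighbourliness of the moment curve (Gale (1963)) with rapidly growing coordinates, as in the stretched grids of Bukh et al. (2011).

**Proposition 5** *Let $a_1,\dots,a_N\in[0,\infty)^p$ and $1\le L<N$. There are points $v_1,\dots,v_N\in\mathbb R^{p+2L}$ and closed half-spaces $H_{i,\tau}$, for $1\le i\le p$ and $\tau\ge0$, only finitely many of them distinct, such that:*

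*a) $v_j\notin H_{i,\tau}$ if and only if $a_{j,i}>\tau$;*

*b) for every $v\in\bigcap_jQ_j$ there is a set $I$ of $L+1$ indices such that any $H_{i,\tau}$ excluding some $v_j$, $j\in I$, also excludes $v$.*

**Proof** Put $\varphi_j=(j,j^2,\dots,j^{2L})$. Let $\Pi$ be the compact set of probability vectors $\pi$ for which $\sum_j\pi_j\varphi_j\in\operatorname{conv}\{\varphi_j:j\ne l\}$ for every $l$.

Every $\pi\in\Pi$ has at least $L+1$ positive entries. Indeed, suppose that its support $I$ has at most $L$ elements, and fix $l\in I$. There is a probability vector $\pi'$ with $\pi'_l=0$ and the same moments as $\pi$ up to order $2L$. Integrating the polynomial $\prod_{i\in I}(\tau-i)^2$ shows that $\pi'$ is supported on $I$. Integrating $\prod_{i\in I\setminus\{l\}}(\tau-i)$ then gives $\pi'_l=\pi_l>0$, a contradiction.

By compactness, there is $M>1$ such that every $\pi\in\Pi$ has at least $L+1$ entries larger than $1/M$. Let $k_i(\tau)=|\{j:a_{j,i}\le\tau\}|$, and define
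$$v_j=\big(M^{k_1(a_{j,1})},\dots,M^{k_p(a_{j,p})},\varphi_j\big),\qquad H_{i,\tau}=\{v:v^{(i)}\le M^{k_i(\tau)}\},$$
where $v^{(i)}$ is the $i$-th coordinate of $v$. If $a_{j,i}>\tau$, then $k_i(a_{j,i})\ge k_i(\tau)+1$. Otherwise $k_i(a_{j,i})\le k_i(\tau)$. This proves a).

If $v=\sum_j\pi_jv_j$ lies in every $Q_l$, its last $2L$ coordinates show that $\pi\in\Pi$. Let $I$ index $L+1$ entries of $\pi$ that exceed $1/M$. For $j\in I$ and $a_{j,i}>\tau$, we have $v^{(i)}\ge\pi_jM^{k_i(\tau)+1}>M^{k_i(\tau)}$. This proves b). ■

#### FOURTH STEP: CHOOSING THE PARAMETERS

Let $\rho=s/d$, so that $1-\theta=\rho^{-(1+\eta)/d}$. Again, implicit factors depend only on $\eta$ and $\beta$. Set
$$L=\lfloor\eta d/20\rfloor,\qquad t=L+1,\qquad p=d-1-2L,$$
$$\gamma=\frac{\eta(1-\theta)}{24},\qquad q=\frac\theta{(1+\gamma)^3},\qquad N=\left\lceil\frac{12s}\beta\right\rceil.$$
For large $K$ we have $L\ge1$, $\eta d/20\le t\le d\le N$ and $p\ge(1-\eta/8)d$. Since $q\ge\theta/8$ and $\theta\ge\frac12\min\{1,(\ln\rho)/d\}$, we also have $pq\ge\min\{d,\ln\rho\}/32\ge16$.

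Next,
$$1-q\le1-\theta+3\gamma\theta=(1-\theta)(1+\eta\theta/8)\le(1-\theta)^{1-\eta/8},$$
and hence
$$(1-q)^{-p}\ge\rho^{(1+\eta)(1-\eta/8)^2}\ge\rho^{1+\eta/2}.$$
As $\gamma\gtrsim\rho^{-2/d}$ and $p/t\le20/\eta$, the right-hand side of (12) is
$$\gtrsim d\rho^{\,1+\eta/2-(2/d)(1+20/\eta)}\ge s\rho^{\eta/4}$$
for large $d$. It therefore exceeds $N$ when $K$ is large. Propositions 4 and 5 now provide vectors $a_j$, points $v_j\in\mathbb R^{d-1}$ and half-spaces $H_{i,\tau}$.

Take $(1+\gamma)s$ times Lebesgue measure on $\{(i,\tau):0\le\tau<\max_ja_{j,i}\}$, and let $\mu$ be its image under $(i,\tau)\mapsto H_{i,\tau}$. Each of these half-spaces excludes some point, and
$$\mu\{H:v_j\notin H\}=(1+\gamma)s|a_j|\le\theta s.$$

For each set $I$ of $t$ indices, the half-spaces that exclude some $v_j$, $j\in I$, have mass at least $(1+\gamma)s$. By Chernoff's bound, the probability that at most $s$ trials produce one of them is at most $e^{-\gamma^2s/4}$. By Proposition 5 b), condition (10) therefore holds with
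$$w=s,\qquad\beta_0=\binom Nte^{-\gamma^2s/4}.$$
Here $\ln\binom Nt\le d\ln(eN/d)\lesssim d\ln\rho$, whereas $\gamma^2s\gtrsim d\rho^{1-4/d}$. Thus $\beta_0\le\beta/4$ for large $K$.

Finally, $(2s+1)/N\le\beta/4$. For large $K$ and $m\ge Ks^2$, we also have $m\ge6Ns$, $4s^2/m\le\beta/4$ and $Ne^{-s/4}\le\beta/4$. The right-hand side of (11) is then at most $\beta$, which proves Theorem 6. ■

## Appendix C. Proof of Theorem 8

In this appendix, implicit factors depend only on $d$ and $\beta$.

*Item a).* With $\alpha=(1-\theta)/16$ we have $1-q\ge(1-\theta)/2$. By (6),
$$N\lesssim(1-\theta)^{-d},\qquad t\lesssim(1-\theta)^{-2}\ln\frac2{1-\theta}.$$
So (7) holds once $s$ exceeds a constant multiple of $(1-\theta)^{-(d+3)}\ln\frac2{1-\theta}$. The stated $\theta$ meets this requirement when $K$ and then $s$ are taken large enough. Propositions 1 and 2 give the claim.

*Item b).* Let $k=\lceil K_1s^{1/(d-1)}\rceil$, where $K_1^{d-1}=12(d-2)!/\beta$, and put $\theta'=2k/(2k+1)$. Index the points by the vectors $a\in\mathbb Z_{\ge0}^{d-1}$ with $|a|=k$. Their number is
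$$N=\binom{k+d-2}{d-2}\ge\frac{k^{d-2}}{(d-2)!}.$$
With $M=N+1$, let $v_a=(M^{a_1},\dots,M^{a_{d-1}})$. Let $\mu$ give mass $2s/(2k+1)$ to each half-space $\{v:v^{(i)}\le M^\tau\}$, for $1\le i\le d-1$ and $\tau\in\{0,\dots,k-1\}$. Each of these excludes some point. Each $v_a$ is excluded by exactly $k$ of them, of total mass $\theta's=s-s/(2k+1)$.

Any $v\in Q$ is a convex combination in which some $v_a$ has weight larger than $1/M$. It is then excluded by all $k$ half-spaces that exclude $v_a$. If $v$ also lies in $Q_a$, the same holds for some $a'\ne a$. The two points together are excluded by at least $k+1$ half-spaces, of mass at least $s+s/(2k+1)$.

Chernoff's bound, applied to each single point and each pair of points, shows that (10) holds with
$$w=\frac{2s}{2k+1},\qquad\beta_0=N^2\exp\Big(-\frac s{4(2k+1)^2}\Big).$$
For large $s$, the choice of $K_1$ gives $(2w+1)/N\le3s/(kN)\le\beta/4$. Moreover $N=o(s)$, and $s/k^2\gtrsim s^{1/3}$ because $d\ge4$. Hence $\beta_0$ and $Ne^{-s/4}$ tend to zero as $s\to\infty$.

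For $m\ge Ks^2$ with $K$ large, Proposition 3 gives the conclusion at efficiency $\theta'$. Increasing $K$ if necessary, we have $\theta'\le1-K^{-1}s^{-1/(d-1)}=\theta$. Since $J$ is non-increasing, $E_\theta\subset E_{\theta'}$, which completes the proof. ■

## References

Piotr Berman and Marek Karpinski. Approximating minimum unsatisfiability of linear equations. In *ACM-SIAM Symposium on Discrete Algorithms*, 2002.

Olivier Bousquet, Steve Hanneke, Shay Moran, and Nikita Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*, 2020.

Boris Bukh, Jiří Matoušek, and Gabriel Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. *Israel Journal of Mathematics*, 182, 2011.

Giuseppe Calafiore. Random convex programs. *SIAM Journal on Optimization*, 20(6):3427–3464, 2010.

Giuseppe Calafiore. Repetitive scenario design. *IEEE Transactions on Automatic Control*, 62(3), 2017.

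Giuseppe Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355, 2026a.

Giuseppe Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026b.

Giuseppe Calafiore and Marco Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102(1):25–46, 2005.

Marco Campi and Simone Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230, 2008.

Marco Campi and Simone Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications*, 148:257–280, 2011.

Marco Campi and Simone Garatti. Wait-and-judge scenario optimization. *Mathematical Programming*, 167:155–189, 2018.

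Marco Campi and Simone Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24, 2023.

Mark Cannon. Chance-constrained optimization with tight confidence bounds. arXiv preprint, 2017.

D. A. S. Fraser. Sequentially determined statistically equivalent blocks. *Annals of Mathematical Statistics*, 22, 1951.

David Gale. Neighborly and cyclic polytopes. In *Proceedings of Symposia in Pure Mathematics*, volume 7, 1963.

Simone Garatti and Marco Campi. Risk and complexity in scenario optimization. *Mathematical Programming*, 191, 2022.

Bernd Gärtner. Sampling with removal in LP-type problems. *Journal of Computational Geometry*, 6(2), 2015.

Dima Kuzmin and Manfred Warmuth. Unlabeled compression schemes for maximum classes. *Journal of Machine Learning Research*, 8, 2007.

Kostas Margellos, Maria Prandini, and John Lygeros. On the connection between compression learning and scenario based single-stage and cascading optimization problems. *IEEE Transactions on Automatic Control*, 60(10):2716–2721, 2015.

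Luis Montejano and Deborah Oliveros. Tolerance in Helly-type theorems. *Discrete & Computational Geometry*, 45, 2011.

Dario Paccagnan, Marco Campi, and Simone Garatti. The Pick-to-Learn algorithm: empowering compression for tight generalization bounds and improved post-training performance. In *Advances in Neural Information Processing Systems*, 2023.

Dario Paccagnan and Marius Tirlea. Preferent compression bounds are tight. arXiv:2609.36030, 2026.

*Proper sample compression requires exponential size.* Preprint, arXiv:2612.44200.

Licio Romao, Kostas Margellos, and Antonis Papachristodoulou. Tight sampling and discarding bounds for scenario programs with an arbitrary number of removed samples. In *Learning for Dynamics and Control*, PMLR 144:312–323, 2021.

Licio Romao, Antonis Papachristodoulou, and Kostas Margellos. On the exact feasibility of convex scenario programs with discarded constraints. *IEEE Transactions on Automatic Control*, 68(4):1986–2001, 2023.
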